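\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\Rel}{\mathbb{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\hS}{\hat{S}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Many-terminal Gaussian source coding with common sum reconstruction: \\ the limit of large fan-in}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Common Sum Reconstruction (CSR) with many terminals. Messages travel once up an aggregation tree of fixed depth and once back down, after which all terminals must hold the same estimate of the sum of their sources. For independent Gaussian sources and squared error, we determine the entire rate distortion region in the limit of large fan-in. The outer bound holds for arbitrary codes of every blocklength. It rests on a dimension-free central limit theorem: a normalized sum of independent sub-Gaussian vectors approaches a Gaussian in Wasserstein distance per coordinate, uniformly in the dimension. For noisy observations of a common Gaussian source on a large star, we find the minimum sum rate up to a vanishing term, provided that the distortion is at most $0.95$ times the noise variance. For independent sources on a star whose hub multicasts, a second round strictly lowers the limiting sum rate, but the saving from any number of rounds vanishes with the distortion.
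\end{abstract}

\begin{IEEEkeywords}
source coding, common reconstruction, all-reduce, central limit theorem
\end{IEEEkeywords}

\section{Introduction}

Consider $m$ terminals that observe independent standard Gaussian vectors $X_1,\dots,X_m\in\Rel^n$. Each sends a message of rate $R_1$ to a hub, and the hub replies at rate $R_2$. All terminals must then output the same estimate of $S=m^{-1/2}\sum_jX_j$, with mean squared error $D$ per coordinate. This is a many-terminal form of the Common Sum Reconstruction (CSR) problem. Adikari and Draper \cite{AD} introduced CSR for two terminals as a model of one step of all-reduce, the operation that averages gradients in distributed learning. For binary sources they gave one inner bound from Steinberg's codes \cite{Steinberg}, which describe the individual sources, and another from K\"orner--Marton codes \cite{KM}, which are matched to the sum. Their comparison raises the question of whether codes matched to the sum can make lossy all-reduce cheaper.

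The obvious scheme quantizes twice. The terminals quantize their sources, and the hub adds the codewords and quantizes the result. With rates in nats, this gives
\begin{equation}\label{eq:product}
1-D=(1-e^{-2R_1})(1-e^{-2R_2}).
\end{equation}
There are two reasons to doubt that it is optimal. First, structured codes do beat unstructured ones in related Gaussian problems \cite{KP}. If the terminals could arrange for the sum of their codewords to fall near a small codebook, the second quantization would be almost free. Second, the classical central limit theorem does not exclude such codes. The blocklength tends to infinity before $m$ does, so the hub adds far fewer vectors than there are dimensions.

We prove that \eqref{eq:product}, with time-sharing, is nevertheless the exact trade-off as $m\to\infty$. The same holds, with one factor for each stage, for one pass up and down a tree of any fixed depth (Theorem~\ref{thm:main}). The main tool is a central limit theorem for independent sub-Gaussian vectors in which the number of summands needed does not depend on the dimension (Theorem~\ref{thm:clt}).

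The closest earlier work is that of Su and El~Gamal \cite{SuEG}. In our normalization and for large $m$, they achieve the sum rate $\ln(2/D)$ on a star, while bounding the two directions separately gives only $\ln(1/D)$. A similar one-bit gap appears for the Gaussian cascade in \cite{Cuff}. Yang, Grover and Kar \cite{YGK} obtain bounds on a fixed tree that meet as $D\to0$. The uplink alone is treated as a CEO problem in \cite{Zhang}, and lossless all-reduce is studied in \cite{ZhouSun}. To our knowledge, the limiting trade-off was not known at any fixed $0<D<1$.

Sec.~\ref{sec:def} defines the problem and Sec.~\ref{sec:inner} gives the inner bound. Sec.~\ref{sec:outer} proves the central limit theorem and the matching outer bound. Sec.~\ref{sec:corr} treats correlated sources, and Sec.~\ref{sec:int} treats interaction. Sec.~\ref{sec:num} compares the bounds numerically, and Sec.~\ref{sec:concl} concludes.

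\section{Definitions and notations}\label{sec:def}

Take the complete $m$-ary tree of depth $d\geq1$, with leaves at level $0$ and root at level $d$. The leaves are the terminals. Terminal $j$ observes $X_j\in\Rel^n$, and $S=m^{-d/2}\sum_jX_j$. Except in Sec.~\ref{sec:corr}, the $X_j$ are independent $\Norm(0,I)$.

A \emph{one-pass scheme} with rates $\bR=(R_1,\dots,R_{d+1})$ works as follows. For $l=1,\dots,d$, each vertex $u$ at level $l-1$ sends its parent a message $U_u$ taking at most $e^{nR_l}$ values. This message is an arbitrary function of $X_u$ if $u$ is a leaf, and of the messages of its children otherwise. The root then sends each child $b$ a message $W_b$ taking at most $e^{nR_{d+1}}$ values, which is forwarded to the terminals below $b$. Each such terminal $j$ outputs a function $\hS_j$ of $(X_j,W_b)$.

A pair $(\bR,D)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, some scheme with rates $R_l+\epsilon$ has $\frac1n\EV|S-\hS_j|^2\leq D+\epsilon$ for every $j$, and its outputs all coincide with probability at least $1-\epsilon$. Let $D_m(\bR)$ be the least achievable $D$. For the star, $d=1$, let $R^{\rm sum}_m(D)$ be the least achievable $R_1+R_2$.

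Logarithms are natural and $|\cdot|$ is the Euclidean norm. For random vectors in $\Rel^n$ we write
\[
\ip{A}{B}=\tfrac1n\EV[A^{\mathsf T}B],\qquad \|A\|^2=\ip AA .
\]
A bar denotes a normalized sum, $\bar Y=k^{-1/2}\sum_{i=1}^kY_i$. The letter $N$ denotes standard Gaussian noise independent of the signals, and $C$ denotes an absolute constant that may change from line to line. For centered $Z$, $\KL(Z)$ is the relative entropy of its law with respect to $\Norm(0,\Cov Z)$.

A vector $Y$ is \emph{$\gamma$-sub-Gaussian} if $\EV e^{\theta^{\mathsf T}Y}\leq e^{\gamma|\theta|^2/2}$ for all $\theta\in\Rel^n$. Such a vector is centered, with $\Cov Y\preceq\gamma I$. The property passes to conditional expectations and to normalized sums of independent vectors. For any square-integrable vector $T$ and any $\alpha\in\Rel$, the Donsker--Varadhan formula gives, as in \cite{XuRaginsky},
\begin{equation}\label{eq:dv}
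\tfrac1nI(Y;T)\geq\alpha\ip YT-\tfrac12\gamma\alpha^2\|T\|^2 .
\end{equation}

\section{Inner bound with spherical codes}\label{sec:inner}

Let $\Psi$ be the upper concave envelope on $[0,\infty)^{d+1}$ of
\[
\psi(\bR)=\prod_{l=1}^{d+1}(1-e^{-2R_l}).
\]
The following bound comes from repeated quantization, as in \cite{SuEG,YGK}.

\begin{prop}\label{prop:inner}
For every $m$, $D_m(\bR)\leq1-\Psi(\bR)$.
\end{prop}

\begin{proof}
Suppose $y$ has power $v$, meaning that $|y|^2/n\to v$ in probability. Let $\beta=1-e^{-2r}$. Draw $\lfloor e^{nr}\rfloor$ independent uniform points on the sphere of radius $\sqrt{n\beta v}$, and let $q(y)$ be the one nearest to $y$. The cosine of the angle between $y$ and $q(y)$ tends to $\sqrt\beta$ \cite{Lapidoth}, and the component of $q(y)$ orthogonal to $y$ has an independent uniform direction. Hence, in all limiting normalized inner products, $q(y)$ behaves as $\beta y$ plus independent noise of power $\beta(1-\beta)v$.

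Let $S_u$ be the normalized sum of the sources below $u$. Leaves hold $y_u=X_u$. Each vertex sends $q(y_u)$, using its own codebook, and its parent holds the normalized sum of what it receives. Cross terms between subtrees vanish by independence and rotation invariance. By induction, $|y_u|^2/n$ and $y_u^{\mathsf T}S_u/n$ both tend to $\prod_{i\leq l}(1-e^{-2R_i})$ at level $l$. The root sends the same codeword to everyone, and everyone outputs it. This codeword has length at most $\sqrt n$, so the expected distortion tends to $1-\psi(\bR)$. Fixing good codebooks and time-sharing completes the proof.
\end{proof}

\section{Outer bound with a dimension-free\\central limit theorem}\label{sec:outer}

Whatever code the terminals use, the best estimate available to their parent is a normalized sum of the vectors $\EV[X_j|U_j]$. These are independent and $1$-sub-Gaussian. We show that this is enough to make their sum nearly Gaussian.

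For bounded vectors, the Wasserstein bounds of \cite{Zhai,EMZ} need $m$ to grow with $n$ when the vectors have length of order $\sqrt n$. The bound of \cite{CFP} is of order $1/m$ per coordinate, but it assumes a Poincar\'e inequality, which fails for a distribution on a codebook. We know of no earlier dimension-free statement under sub-Gaussianity alone.

\begin{thm}\label{thm:clt}
Let $m\geq16$ and $\varepsilon_m=(\ln\ln m)^{-1/7}$. For every $n$ and all independent $1$-sub-Gaussian vectors $Y_1,\dots,Y_m$ in $\Rel^n$, not necessarily identically distributed,
\begin{align}
\KL(\bar Y+\sqrt{\varepsilon_m}\,N)&\leq Cn\varepsilon_m,\label{eq:clt}\\
\mathsf W_2^2\big(\bar Y,\Norm(0,\Cov\bar Y)\big)&\leq Cn\varepsilon_m,\label{eq:w2}
\end{align}
where $\mathsf W_2$ is the quadratic Wasserstein distance.
\end{thm}

Sub-exponential tails would not suffice. The outer product of two independent standard Gaussian vectors in $\Rel^{p}$ is isotropic and uniformly sub-exponential in dimension $n=p^2$. A sum of $m$ copies has rank at most $m$, so its squared distance from a Gaussian matrix is at least $n-O(mp)$.

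\subsection{Proof of the central limit theorem}

For a centered $Y$ with covariance $V$, put $Z=Y+N$ and
\begin{align*}
J(Y)&=\|\EV[N|Z]\|^2,\\
\Delta(Y)&=\|\EV[N|Z]-(I+V)^{-1}Z\|^2 .
\end{align*}
Thus $J(Y)$ is the Fisher information of $Z$ per coordinate, and $\Delta(Y)$ is the squared distance of $\EV[N|Z]$ from the linear functions of $Z$. In particular $0\leq\Delta\leq J\leq1$. Since $Y=Z-N$, the quantity $\Delta(Y)$ is also the excess mean squared error per coordinate of the best linear estimate of $Y$ over the best estimate.

We start from a familiar observation \cite{Barron,JB}: if summation hardly decreases the Fisher information, then the score is almost additive. We find a stage where this happens by pigeonholing over repeated convolutions, a device used for entropy in \cite{Hochman}. In \cite{JB} a Poincar\'e inequality leads from additivity to linearity. Here we instead show that the nonlinear part of an almost additive score can be decoded accurately from a noisy observation. The first lemma says that a sub-Gaussian sum with this property must be small.

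\begin{lem}\label{lem:decode}
Let $B_1,\dots,B_k$ be independent and $\gamma$-sub-Gaussian, with $k\geq2$. Suppose that $\|\bar B-f(U)\|\leq3k^{-1/4}$ for some random variable $U$ and function $f$. Then
\[
\|\bar B\|^2\leq\max\Big\{18k^{-1/4},\ \frac{48\gamma\,I(B_1,\dots,B_k;U)}{n\ln k}\Big\}.
\]
\end{lem}

\begin{proof}
Let $v=\|\bar B\|^2$, $E=\bar B-\EV[\bar B|U]$ and $\epsilon=\|E\|^2\leq9k^{-1/2}$. We may assume $v\geq18k^{-1/4}$, so that $\epsilon\leq\frac12vk^{-1/4}$. For a permutation $\pi$ of $\{1,\dots,k\}$ define
\[
T_i=\sqrt k\,\EV[\bar B|U]-\sum_{j>i}B_{\pi(j)}=\sum_{j\leq i}B_{\pi(j)}-\sqrt kE .
\]
This is a function of $U$ and $(B_{\pi(j)})_{j>i}$. By the chain rule and independence,
\[
I(B_1,\dots,B_k;U)\geq\sum_{i=1}^kI(B_{\pi(i)};T_i).
\]
Averaged over uniform $\pi$, $\|B_{\pi(j)}\|^2$ equals $v$ and $\ip{B_{\pi(j)}}{\sqrt kE}$ equals $\ip{\bar B}E=\epsilon$. So $\ip{B_{\pi(i)}}{T_i}$ averages to $v-\epsilon$, and $\|T_i\|^2$ averages to $iv-2i\epsilon+k\epsilon\leq iv+k\epsilon$. Apply \eqref{eq:dv}, average over $\pi$, and then optimize $\alpha$ for each $i$. This gives
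\begin{align*}
\frac{I(B_1,\dots,B_k;U)}n&\geq\frac1{2\gamma}\sum_{i=1}^k\frac{(v-\epsilon)^2}{iv+k\epsilon}\\
&\geq\frac v{8\gamma}\sum_{i=1}^k\frac1{i+k^{3/4}/2}.
\end{align*}
The last sum is at least $\ln(1+\frac23k^{1/4})\geq\frac16\ln k$.
\end{proof}

\begin{lem}\label{lem:stall}
Let $Y_1,\dots,Y_k$ be independent and $\gamma$-sub-Gaussian, with $k\geq2$ and $\gamma\geq1$. Then $\eta=\frac1k\sum_iJ(Y_i)-J(\bar Y)$ is nonnegative. If $\eta\leq k^{-1/2}$, then $\Delta(\bar Y)\leq C\gamma^2/\ln k$.
\end{lem}

\begin{proof}
Let $Z_i=Y_i+N_i$ with independent noises, $P_i=\EV[N_i|Z_i]$, and $P=\EV[\bar N|\bar Z]$. Since $\bar P=\EV[\bar N|Z_1,\dots,Z_k]$, we have $P=\EV[\bar P|\bar Z]$. The $P_i$ are independent and centered, so
\begin{equation}\label{eq:additive}
\eta=\|\bar P\|^2-\|P\|^2=\|\bar P-P\|^2 .
\end{equation}

Now assume $\eta\leq k^{-1/2}$. With $Y_i$ fixed, expand $P_i$ in Hermite polynomials of $N_i$:
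\[
P_i=A_i+L_iN_i+Q_i .
\]
Here $A_i=\EV[P_i|Y_i]$, $L_i=\EV[P_iN_i^{\mathsf T}|Y_i]$, and $Q_i$ collects the degrees two and higher. Orthogonality and $\|P_i\|\leq1$ give $\EV\tr(L_iL_i^{\mathsf T})\leq n$ and $\|Q_i\|\leq1$. Also $\EV L_i=\Cov P_i$, so the deterministic matrix $\Gamma=\frac1k\sum_i\EV L_i$ satisfies $0\preceq\Gamma\preceq I$.

Let $\mathcal G=\sigma(Y_1,\dots,Y_k,\bar N)$. The correlation between $N_i$ and $\bar N$ is $k^{-1/2}$. By Mehler's formula, conditioning on $\mathcal G$ turns a Hermite polynomial of degree $p$ in $N_i$ into $k^{-p/2}$ times the same polynomial in $\bar N$. Hence
\[
\EV[\bar P|\mathcal G]=\bar A+\Big(\frac1k\sum_iL_i\Big)\bar N+\frac1{\sqrt k}\sum_i\EV[Q_i|\mathcal G],
\]
and $\|\EV[Q_i|\mathcal G]\|\leq1/k$. The last term therefore has norm at most $k^{-1/2}$. The $L_i$ are independent of each other and of $\bar N$, so $\|(\frac1k\sum_iL_i-\Gamma)\bar N\|^2\leq1/k$. Since $P$ is $\mathcal G$-measurable, \eqref{eq:additive} yields
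\[
\|P-\bar A-\Gamma\bar N\|\leq\sqrt\eta+2k^{-1/2}\leq3k^{-1/4}.
\]
With $B_i=A_i-\Gamma Y_i$, this reads
\begin{equation}\label{eq:decoded}
\|(P-\Gamma\bar Z)-\bar B\|\leq3k^{-1/4}.
\end{equation}

The vector $P-\Gamma\bar Z$ is a function of $\bar Z$, whereas $B_i$ is a function of $Y_i$ alone. The vector $A_i$ is an iterated conditional expectation of $N_i$, so it is $1$-sub-Gaussian. The vector $\Gamma Y_i$ is $\gamma$-sub-Gaussian. By Cauchy--Schwarz, $B_i$ is $4\gamma$-sub-Gaussian. Moreover,
\[
I(B_1,\dots,B_k;\bar Z)\leq I(\bar Y;\bar Y+\bar N)\leq n\gamma/2 .
\]
Lemma~\ref{lem:decode} with $U=\bar Z$ gives $\|\bar B\|^2\leq C\gamma^2/\ln k$. By \eqref{eq:decoded},
$\Delta(\bar Y)\leq\|P-\Gamma\bar Z\|^2\leq2\|\bar B\|^2+18k^{-1/2}$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:persist}
If $Y_1,\dots,Y_k$ are independent and $\gamma$-sub-Gaussian, then $\Delta(\bar Y)\leq(1+\gamma)^2\frac1k\sum_i\Delta(Y_i)$.
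\end{lem}

\begin{proof}
Keep the notation $Z_i,P_i,P$. Let $K_i=\Cov Z_i$ and $K=\frac1k\sum_iK_i$. We have $\EV[P_i|\bar Z]=\EV[N_i|\bar Z]=k^{-1/2}P$, where the second equality follows by first conditioning on $\mathcal G$. Thus
\[
KP-\bar Z=\EV\Big[k^{-1/2}\sum_iK_i(P_i-K_i^{-1}Z_i)\,\Big|\,\bar Z\Big].
\]
The summands are independent and centered. Take norms and use $K\succeq I$ and $K_i\preceq(1+\gamma)I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $\gamma=1/\varepsilon_m\geq1$ and fix $0<s\leq\gamma$. Let $k\geq2$ be the largest integer with $k^k\leq m$. Then $\ln m<(k+1)\ln(k+1)\leq k^2$, so $\ln k\geq\frac12\ln\ln m$.

Split the vectors $\sqrt sY_i$ into $k^k$ groups of size at most $2m/k^k$, and multiply the sum of each group by $(k^k/m)^{1/2}$. Place the results at the leaves of a $k$-ary tree of depth $k$, and give each internal vertex the normalized sum of its children. All these vectors are $2\gamma$-sub-Gaussian, those on one level are independent, and the root carries $\sqrt s\,\bar Y$.

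Each internal vertex has a deficit $\eta\geq0$, as in Lemma~\ref{lem:stall}. The averages of the deficits over the $k$ internal levels telescope to at most $1$. On some level, therefore, the average is at most $1/k$, and at most a fraction $k^{-1/2}$ of the vertices have $\eta>k^{-1/2}$. By Lemma~\ref{lem:stall} and $\Delta\leq1$, the average of $\Delta$ on this level is at most $C\gamma^2/\ln k$. Lemma~\ref{lem:persist}, applied once to the whole level, gives
\[
\Delta(\sqrt s\,\bar Y)\leq C\gamma^4/\ln\ln m=C\gamma^{-3}.
\]
We also have $\Delta(\sqrt s\,\bar Y)\leq\|\sqrt s\,\bar Y\|^2\leq s$. Taking the geometric mean, $\Delta(\sqrt s\,\bar Y)\leq C\gamma^{-3/2}\sqrt s$.

The I-MMSE relation \cite{GSV} states that $\frac{d}{ds}I(Y;\sqrt sY+N)$ is half the minimum mean squared error in estimating $Y$. Subtracting it for $\bar Y$ from the same relation for a Gaussian of equal covariance, we get
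\[
\KL(\sqrt\gamma\,\bar Y+N)=\frac n2\int_0^\gamma\frac{\Delta(\sqrt s\,\bar Y)}s\,ds\leq\frac{Cn}\gamma .
\]
This is \eqref{eq:clt}, because $\KL$ is invariant under scaling. By Talagrand's inequality \cite{Talagrand}, the squared $\mathsf W_2$ distance to a Gaussian of covariance at most $2I$ is at most four times the relative entropy. Removing the noise moves each of the two laws by at most $\sqrt{n\varepsilon_m}$, which proves \eqref{eq:w2}.
\end{proof}

\subsection{The rate distortion region}

\begin{thm}\label{thm:main}
For independent standard Gaussian sources, every depth $d$, every $m\geq16$ and all positive rates, one-pass schemes satisfy
\[
0\leq1-\Psi(\bR)-D_m(\bR)\leq C\varepsilon_m\sum_{l=1}^{d+1}\Big(1+\frac1{R_l}\Big).
\]
In particular, $D_m(\bR)\to1-\Psi(\bR)$ as $m\to\infty$. The lower bound on distortion holds for each terminal at every blocklength, even without the common reconstruction constraint.
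\end{thm}

A code may spend its rate unevenly over directions in $\Rel^n$, so we have to follow covariance spectra through the tree. Fix $\lambda_1,\dots,\lambda_{d+1}\geq0$. On $[0,\infty)$ define $F_{d+1}(v)=v$ and
\[
F_{l-1}(v)=\sup_{r\geq0}\big\{F_l\big((1-e^{-2r})v\big)-\lambda_lr\big\}.
\]
By induction, each $F_l$ is convex, nondecreasing and $1$-Lipschitz. Hence $V\mapsto\tr F_l(V)$ is convex and monotone on positive semidefinite matrices. Also
\[
F_0(1)=\sup_{\mathbf r}\Big\{\psi(\mathbf r)-\sum_l\lambda_lr_l\Big\}.
\]

\begin{lem}\label{lem:step}
Let $M$ be centered with covariance $V$, and suppose $\KL(M+\sqrt\varepsilon N)\leq Cn\varepsilon$. For any $U$, the matrix $V'=\Cov\EV[M|U]$ satisfies
\[
\tr F_l(V')\leq\tr F_{l-1}(V)+\lambda_lI(M;U)+n(1+C\lambda_l)\varepsilon .
\]
\end{lem}

\begin{proof}
Let $K=V+\varepsilon I$. Let $\kappa_i$ and $1-e^{-2r_i}$ be the eigenvalues of $K$ and $K^{-1/2}V'K^{-1/2}$, both in decreasing order. Since Gaussians maximize entropy for a given covariance,
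\begin{align*}
I(M;U)&\geq I(M+\sqrt\varepsilon N;U)\\
&\geq\frac12\ln\frac{\det K}{\det(K-V')}-Cn\varepsilon=\sum_ir_i-Cn\varepsilon .
\end{align*}
By Horn's inequality for products of matrices \cite{Bhatia}, the eigenvalues of $V'$ are weakly majorized by the numbers $(1-e^{-2r_i})\kappa_i$. As $F_l$ is convex and nondecreasing,
\begin{align*}
\tr F_l(V')&\leq\sum_iF_l\big((1-e^{-2r_i})\kappa_i\big)\\
&\leq\tr F_{l-1}(K)+\lambda_l\sum_ir_i .
\end{align*}
Finally, $\tr F_{l-1}(K)\leq\tr F_{l-1}(V)+n\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is Proposition~\ref{prop:inner}. For the second, fix a scheme. Let $M_u$ be the conditional mean of $S_u$ given what $u$ holds on the way up, and let $Y_u=\EV[S_u|U_u]=\EV[M_u|U_u]$. Since $S_u\sim\Norm(0,I)$, each $Y_u$ is $1$-sub-Gaussian. Different subtrees are independent. So at an internal vertex, $M_u$ is the normalized sum of the $m$ independent vectors $Y_w$ of its children, and Theorem~\ref{thm:clt} applies. At a leaf, $M_u$ is Gaussian. Thus Lemma~\ref{lem:step} applies at every vertex with $\varepsilon=\varepsilon_m$.

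Let $\tau_l$ be the average of $\frac1n\tr F_l(\Cov M_u)$ over level $l$. The covariance of $M_u$ is the average of the covariances of its children's $Y_w$. Convexity and Lemma~\ref{lem:step} give $\tau_0=F_0(1)$ and
\[
\tau_l\leq\tau_{l-1}+\lambda_lR_l+C(1+\lambda_l)\varepsilon_m,\qquad1\leq l\leq d .
\]

Now take a terminal $j$ below the child $b$ of the root. Let $U$ consist of $W_b$ and all sources below $b$. Define $S'=m^{-1/2}\sum_{w\neq b}S_w$ and $M'=m^{-1/2}\sum_{w\neq b}Y_w$, where $w$ ranges over the children of the root. Both $\hS_j$ and $S-S'$ are functions of $U$, and $\EV[S'|U]=\EV[M'|U]$. Therefore
\[
\|S-\hS_j\|^2\geq1-\tfrac1m-\|\EV[M'|U]\|^2 .
\]
The sources below $b$ are independent of $M'$, so $I(M';U)\leq H(W_b|X_j)$. Theorem~\ref{thm:clt} applies to $M'$, with one summand equal to zero, and $\Cov M'\preceq\Cov M_{\rm root}$. Lemma~\ref{lem:step} with $l=d+1$ now gives
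\begin{multline}\label{eq:master}
1-\|S-\hS_j\|^2\leq F_0(1)+\sum_{l=1}^d\lambda_lR_l\\
+\lambda_{d+1}\frac{H(W_b|X_j)}n+C\varepsilon_m\sum_{l=1}^{d+1}(1+\lambda_l).
\end{multline}

Choose $\lambda$ to be a supergradient of $\Psi$ at $\bR$. Since $0\leq\Psi\leq1$ on the whole orthant, $0\leq\lambda_l\leq1/R_l$. Since $\psi\leq\Psi$, we have $F_0(1)+\sum_l\lambda_lR_l\leq\Psi(\bR)$. Using $H(W_b|X_j)\leq nR_{d+1}$ in \eqref{eq:master} completes the proof.
\end{proof}

Inequality \eqref{eq:master} is linear in the rates and the distortion. By conditioning, it therefore also covers schemes with shared randomness, such as dithered lattice codes.

For the star the sum rate is explicit. Let $r_0\approx1.2564$ be the positive root of $e^r=1+2r$, let $D_0=1-(1-e^{-r_0})^2\approx0.4883$, and put
\[
R^*(D)=\begin{cases}-\ln\big(1-\sqrt{1-D}\big),&0<D\leq D_0,\\ r_0(1-D)/(1-D_0),&D_0\leq D\leq1.\end{cases}
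\]

\begin{cor}\label{cor:sum}
For independent standard Gaussian sources and $0<D<1$, $\lim_{m\to\infty}R^{\rm sum}_m(D)=R^*(D)$.
\end{cor}

\begin{proof}
By log-concavity, the maximum of $\psi$ subject to $r_1+r_2=r$ is $(1-e^{-r})^2$. This function is first convex and then concave, and its tangent through the origin touches it at $r_0$. Its concave envelope thus equals $1-D$ at $r=R^*(D)$, and Proposition~\ref{prop:inner} gives achievability. Let $\lambda>0$ be the slope of the envelope at that point, and take $\lambda_1=\lambda_2=\lambda$. Then $F_0(1)=1-D-\lambda R^*(D)$, and \eqref{eq:master} becomes
\begin{multline}\label{eq:sum}
R_1+\tfrac1nH(W_j|X_j)\geq R^*(D)\\-\lambda^{-1}\big(\|S-\hS_j\|^2-D\big)-C(1+\lambda^{-1})\varepsilon_m ,
\end{multline}
which is the converse.
\end{proof}

\section{Correlated sources}\label{sec:corr}

The motivation in \cite{AD} is that the terminals hold noisy estimates of one gradient. Accordingly, let $d=1$ and $X_j=\Theta+G_j$, where $\Theta\sim\Norm(0,\sigma^2I)$ and $G_j\sim\Norm(0,I)$ are all independent. Then $S=\sqrt m\,\Theta+\bar G$, so $D$ measures the compression error in units of the sampling noise. Let $\rho=\sigma^2/(1+\sigma^2)$. This is both the correlation coefficient of two sources and the variance of $\Theta$ given $X_j$.

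\begin{thm}\label{thm:corr}
Fix $\sigma^2>0$ and $0<D\leq D_0/(1-D_0)\approx0.954$. For these sources and one-pass schemes, as $m\to\infty$,
\[
R^{\rm sum}_m(D)=\tfrac12\ln(m\rho)-\ln\big(\sqrt{1+D}-1\big)+o(1).
\]
\end{thm}

\begin{proof}
For achievability let $s=\sqrt{1+D}-1$. The terminals use Berger--Tung codes \cite{EGK} with test channels that add independent Gaussian noise of variance $s$. By symmetry and convexity the total rate may be split equally, so
\[
R_1=\frac12\ln\frac{1+s}s+\frac1{2m}\ln\Big(1+\frac{m\sigma^2}{1+s}\Big).
\]
The hub forms the normalized sum of the codewords and describes it through a test channel that adds noise of variance $s(1+s)$. It sends everyone the same bin index, and each terminal decodes the codeword using its own source, as in \cite{Steinberg}. The variance of $S$ given $X_j$ is at most $m\rho+1$, so it suffices to take
\[
R_2=\frac12\ln\frac{m\rho+1+D}{s(1+s)} .
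\]
All terminals output this codeword, with distortion $s+s(1+s)=D$. The two rates add up to the stated value.

For the converse we condition on $\Theta$, following the treatment of the CEO problem in \cite{Oohama}. Suppose that $E=S-\hS_j$ has $\|E\|^2\leq D$. Put $\kappa=1/(1+m\sigma^2)$. Then $\bar G=\kappa S+\xi$, where $\xi$ has variance $1-\kappa$ and is independent of all the $X_i$. Thus $(1-\kappa)\hS_j$ estimates $\sqrt m\,\Theta=(1-\kappa)S-\xi$ with error at most $1+D$. It follows that $I(\Theta;W_j|X_j)\geq\frac n2\ln\frac{m\rho}{1+D}$, and so
\begin{equation}\label{eq:left}
\frac1nH(W_j|X_j,\Theta)\leq R_2-\frac12\ln\frac{m\rho}{1+D}.
\end{equation}

For each value of $\Theta$, the encoders form a scheme for the independent sources $G_i$. In that scheme let terminal $j$ estimate $\bar G$ by $(\hS_j-\sqrt m\,\Theta)/(1+D)$. The error is $(D\bar G+E)/(1+D)$. Since $|\ip{\bar G}E|=\kappa|\ip SE|\leq\sqrt{\kappa D}$, its squared norm is at most $D/(1+D)+O(m^{-1/2})$. Apply \eqref{eq:sum} at distortion $D/(1+D)$, average over $\Theta$, and use \eqref{eq:left}. We obtain
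\[
R_1+R_2\geq\frac12\ln\frac{m\rho}{1+D}+R^*\Big(\frac D{1+D}\Big)-o(1),
\]
uniformly in $n$. As $D/(1+D)\leq D_0$, the right side equals $\frac12\ln(m\rho)-\ln s-o(1)$.
\end{proof}

\section{Bounds with interaction}\label{sec:int}

We return to independent sources on a star and allow any finite number of rounds. In each round, every terminal sends the hub a fixed-length message, and the hub multicasts one fixed-length message, the same to all. Messages may depend on everything the sender has seen. Let $R_1$ be the total rate sent by each terminal and $R_2$ the total multicast rate. Let $R^{\rm int}_m(D)$ be the least achievable $R_1+R_2$.

We first show that the restriction to one pass in Theorem~\ref{thm:main} cannot be dropped. The hub gains by telling the terminals to abandon some coordinates on which the sum appears to be small.

\begin{prop}\label{prop:feedback}
For every $0<D<1$ there is $c(D)>0$ such that, for all $m$, two rounds achieve the sum rate $R^*(D)-c(D)$.
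\end{prop}

\begin{proof}
By time-sharing it is enough to treat $D\leq D_0$. Let $a=\sqrt{1-D}$, choose $0<t<a$, and define $s$ by $1/s=1/t+1/(1-a)$. We use the random quantizers of Sec.~\ref{sec:inner}.

First the terminals send $q(X_j)$ at rate $-\frac12\ln(1-t)$. The normalized sum $y$ of these codewords is rotation invariant with power $t$, so the empirical law of its entries tends to $\Norm(0,t)$. Let $\phi_v$ be the $\Norm(0,v)$ density. For small $p>0$, consider the channel that flags an entry $x$ with probability $p\phi_s(x)/\phi_t(x)$. Its mutual information is
\[
I_p=\tfrac p2\big(s/t-1+\ln(t/s)\big)+O(p^2).
\]
By the covering lemma \cite{EGK}, at any rate above $I_p$ the hub can multicast a set of about $pn$ coordinates on which $y$ has power $s$.

The residuals $X_j-q(X_j)$ have power $1-t$, and they are asymptotically orthogonal to each other and to $y$. Given $y$, their joint law is invariant under rotations that fix $y$. These properties therefore persist on the flagged set and on its complement.

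On flagged coordinates everyone outputs zero, with distortion $1-t+s$. On the others, the terminals quantize their residuals to distortion $1-a$. There the hub's updated estimate has power $a_p=a+p(t-s)/(1-p)$, and the hub multicasts it with distortion $\delta_p$. We choose $\delta_p$ so that
\[
p(1-t+s)+(1-p)(1-a+\delta_p)=D .
\]
At $p=0$, $\delta_p$ has value $a(1-a)$ and derivative $t-s-a^2$. The sum rate is
\[
r(p)=\frac12\ln\frac1{1-t}+I_p+\frac{1-p}2\ln\frac{(1-t)a_p}{(1-a)\delta_p}.
\]
Thus $r(0)=R^*(D)$. With $u=a-t$, differentiation gives
\[
2r'(0)=\ln(1-u)-\ln\Big(1+\frac u{1-a}\Big)+\frac u{1-a}.
\]
This is $-u+O(u^2)$. Take $u$ small, and then $p$ small. Neither choice depends on $m$.
\end{proof}

At high resolution, however, no number of rounds removes the cost of quantizing twice. The proof applies the argument of Lemma~\ref{lem:decode} directly to the sources.

\begin{thm}\label{thm:int}
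Let $m\geq2$ and $0<D'=mD/(m-1)\leq1$. Then
\[
R^{\rm int}_m(D)\geq\ln\frac2{D'}-D'\ln\frac1{D'}-\frac{3D'}2-\frac1{2mD'^2}.
\]
Consequently, both the lower and the upper limit of $R^{\rm int}_m(D)$ as $m\to\infty$ are $\ln(2/D)-O(D\ln(1/D))$ for small $D$.
\end{thm}

\begin{proof}
Let $T$ be the whole transcript and $W$ its multicast part. Each value of $T$ corresponds to a product set of source vectors, whose $j$th factor depends only on $W$ and the messages of terminal $j$. Hence the sources are independent given $T$, and $Y_j=\EV[X_j|T]$ is a function of $(X_j,W)$. For $i\neq j$ it follows that
\[
\ip{X_i}{Y_j}=\ip{Y_i}{Y_j}=\ip{X_i}{X_j}=0 .
\]
Let $D_1=1-a$ be the average of $\|X_j-Y_j\|^2$ over $j$, and let $D_2$ be the average of $\|\bar Y-\EV[\bar Y|X_j,W]\|^2$. Since $\sum_jI(X_j;T)\leq H(T)\leq mnR_1$, we have $R_1\geq-\frac12\ln D_1$. The vector $m^{-1/2}\sum_{i\neq j}(X_i-Y_i)$ is orthogonal to all functions of $(X_j,T)$, and terminal $j$ knows $X_j-Y_j$. So a scheme of distortion $D$ has $(1-\frac1m)D_1+D_2\leq D$, which gives $D_1+D_2\leq D'$.

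Let $\delta=D'^2$ and $Z=\bar Y+\sqrt\delta N$. For a permutation $\pi$ consider
\[
I_\pi=\tfrac1nI\big(X_{\pi(1)},\dots,X_{\pi(m-1)};Z,W\,\big|\,X_{\pi(m)}\big).
\]
Splitting off $W$, and using the Gaussian maximum entropy bound and concavity, we see that the average of $I_\pi$ is at most $R_2+\frac12\ln(1+D_2/\delta)$.

For a lower bound, put $T_i=\sum_{j\leq i}Y_{\pi(j)}+\sqrt{m\delta}N$. This is a function of $Z$, $W$ and $(X_{\pi(j)})_{j>i}$, so $nI_\pi\geq\sum_{i<m}I(X_{\pi(i)};T_i)$. Averaged over $\pi$, $\ip{X_{\pi(i)}}{T_i}$ equals $a$ and $\|T_i\|^2$ equals $ia+m\delta$. By \eqref{eq:dv}, the average of $I_\pi$ is at least
\[
\sum_{i=1}^{m-1}\frac{a^2}{2(ia+m\delta)}\geq\frac a2\ln\frac{a+\delta}{\delta+a/m}\geq\frac a2\ln\frac a\delta-\frac1{2m\delta}.
\]
Combine the two bounds and use $a\ln a\geq-D_1$. This gives
\[
R_1+R_2\geq-\frac12\ln\big(D_1(D_2+\delta)\big)-\frac{D_1}2\ln\frac e\delta-\frac1{2m\delta}.
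\]
The inequality now follows from $D_1(D_2+\delta)\leq D'^2(1+D')^2/4$ and $D_1\leq D'$. For the last claim, the scheme of Proposition~\ref{prop:inner} multicasts, so $R^{\rm int}_m(D)\leq R^*(D)\leq\ln(2/D)$.
\end{proof}

\section{Numerical comparison of bounds}\label{sec:num}

Table~\ref{tab} compares the bounds for independent sources on a large star. The first and last rows are one bit apart at every distortion. The exact one-pass limit approaches the last row as $D\to0$. For $D>D_0$ it is attained by coding only a fraction $(1-D)/(1-D_0)$ of the coordinates, at about $0.91$ bits in each direction. At $D=0.01$, unlimited interaction through a multicasting hub saves less than $0.09$ bits per terminal.

\begin{table}[h]
\centering
\caption{Sum rate in bits per terminal and coordinate as $m\to\infty$. A dash marks a value below the first row.}\label{tab}
\begin{tabular}{lccccc}
\hline
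$D$ & 0.01 & 0.1 & 0.25 & 0.5 & 0.75\\
\hline
Lower bound $\log_2(1/D)$ & 6.644 & 3.322 & 2.000 & 1.000 & 0.415\\
Lower bound, Thm.~\ref{thm:int} & 7.556 & 3.773 & -- & -- & --\\
One-pass limit, Cor.~\ref{cor:sum} & 7.640 & 4.284 & 2.900 & 1.771 & 0.886\\
Upper bound of \cite{SuEG} & 7.644 & 4.322 & 3.000 & 2.000 & 1.415\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We have determined the rate distortion region of one-pass CSR for independent Gaussian sources on trees of fixed depth, in the limit of large fan-in. No choice of codebooks, algebraic or otherwise, makes the sum of many quantized sources appreciably easier to compress than a Gaussian vector with the same covariance. The argument also gives the limiting sum rate for noisy copies of a common source when $D\leq0.954$. With independent sources and a multicasting hub, interaction strictly helps, by an amount that vanishes at high resolution.

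Our bound on the speed of convergence in Theorem~\ref{thm:clt} is very slow, and we do not expect it to be sharp. The exact region at fixed fan-in remains open, as does the limit for protocols that give different terminals different feedback.

\end{document}
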